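# On the size of parametric semidefinite programs and convex hulls of curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how large a semidefinite programming (SDP) problem must be if its optimal value is a prescribed function of the parameters in its objective. Let $E$ consist of $s$ disjoint closed arcs or circles in the real locus of a smooth projective curve of genus $g$. As parameter space we take all real rational functions whose poles are bounded by an effective real divisor of degree $d$ that avoids $E$. We show that the least matrix order of an SDP problem with bounded feasible set that minimizes these functions over $E$ is $d+O(g+s)$ if $E$ is not the whole real locus, and $d/2+O(g)$ if it is. The constants are absolute. The order never exceeds $d+g+s$, and this bound also holds for semidefinite representations of the convex hull of the image of $E$ under such functions. We deduce that every nonaffine, upper semicontinuous concave function of one variable that satisfies a polynomial equation of degree $d$ is the optimal value function of a parametric SDP problem of order at most $d(d+1)/2+1$.

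*Keywords:* Parametric semidefinite programming; Optimal value function; Semidefinite representation; Real algebraic curve

## 1. Introduction

In this paper we study the inverse problem of parametric semidefinite programming. We are given a concave function and look for an SDP problem, with matrices as small as possible, that has it as its optimal value function. We treat a scalar parameter, and several parameters when the function is a minimum of linear functions indexed by a curve.

Goldfarb and Scheinberg [6] analyzed the optimal value $\phi(\gamma)$ of an SDP problem with objective matrix $C+\gamma\overline C$. They used the optimal partition to find its one-sided derivatives and its intervals of linearity, and ended by noting that no simple complete description of $\phi$ was known. The nonlinear pieces have since been studied in [9,14], and their algebraic degree in [15]. In linear programming, a concave function with $d$ linear pieces needs at most $d$ inequalities. A corresponding description for SDP should say which algebraic pieces occur and what each one costs.

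The first half of this question is answered by a theorem of Scheiderer [17]: the closed convex hull of a one-dimensional semialgebraic set is a projection of a spectrahedron. His proof gives no bound on the size, and he asks there for a constructive approach and for information on the bounds. His later work [18] bounds the size of the individual diagonal blocks, but not their number. For rational curves, linear bounds follow from classical results on nonnegative polynomials (see [4]). For genus one, the moment relaxations in [16] have no size bound depending on the degree alone. Kummer and Sinn [13] obtained the bound $2d+1$ for a component of a genus one curve of degree $d$ with two real components. They also observed that their representation must correspond to sums of squares on some cover of the curve. None of these works bounds the order in terms of degree and genus when $g\geqslant2$.

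We prove the bound $d+g+s$ for $s$ arcs or circles on a curve of any genus. For complete linear systems we determine the least order up to an additive term that does not depend on $d$. It is about $d/2$ when the whole real locus is used, and about $d$ as soon as any open arc is left out. For a scalar parameter, a nonaffine analytic concave branch of a plane curve of degree $d$ and genus $g$ is an optimal value function of order at most $d+g+1$. Allowing arbitrary changes of branch, the order is at most $d(d+1)/2+1$. We do not claim that these last two bounds are sharp.

For the upper bound we cut the complex curve along the given arcs and double it. By theorems of Ahlfors [1] and Gabard [5], the double has a map of low degree to the projective line whose fibers over real points are entirely real. The trace form of this map turns a nonnegative function into a positive semidefinite matrix polynomial in one variable. Trace forms of such maps were used to construct determinantal representations in [8,12], and [8] also uses the different and halving of divisor classes. Our lower bound refines the usual argument with chains of faces [2,4]. A parity argument shows that each step of the chain costs two dimensions when part of the real curve is missing.

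We fix notation and state the main theorem in Section 2. Sections 3 and 4 contain the upper and lower bounds. In Section 5 we apply them to optimal value functions, and in Section 6 we indicate what remains open.

## 2. Semidefinite order

We write $S^n$ for the real symmetric matrices of order $n$, $S^n_+$ for the positive semidefinite ones, and $\bullet$ for the trace inner product. A parametric primal–dual pair *of order $n$* is

$$
(\mathrm P_\gamma)\qquad \min\{(C+\gamma\overline C)\bullet X \mid A_i\bullet X=b_i,\ i=1,\dots,m,\ X\in S^n_+\},
$$

$$
(\mathrm D_\gamma)\qquad \max\Big\{b^{\mathrm T}y \;\Big|\; \sum_{i=1}^m y_iA_i+Z=C+\gamma\overline C,\ Z\in S^n_+\Big\}.
$$

**Definition 2.1.** A *representation of order $n$* of a convex cone $K$ is an identity $K=\pi(L\cap S^n_+)$, where $L\subseteq S^n$ is a linear subspace and $\pi$ is a linear map on $L$. A *factorization of order $n$* of a set $\mathcal Q$ of nonnegative functions on a set $E$ is a family of matrices $X_f,Z_p\in S^n_+$ such that

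$$
f(p)=X_f\bullet Z_p,\qquad f\in\mathcal Q,\ p\in E.
$$

Suppose that the ranges of all $X_f$, or of all $Z_p$, lie in the span of an $n\times n'$ matrix $Q$ with orthonormal columns. Then the matrices $Q^{\mathrm T}X_fQ$ and $Q^{\mathrm T}Z_pQ$ form a factorization of order $n'$. We call this *compression*. It is the operation by which optimal faces are described in [6].

The next lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas [7]. We include the proof because we need the statements on strict feasibility.

**Lemma 2.2.** *Let $K$ be a closed pointed convex cone with nonempty interior, generated by a set $E$, and let $K^*$ be its dual. The least order of a representation of $K$ equals the least order of a factorization of $K^*$ on $E$. Some representation of this order has the following properties:*

(i) *every $x\in\operatorname{int}K$ equals $\pi(Z)$ for some $Z\in L$ with $Z\succ0$;*

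(ii) *for every $\ell\in\operatorname{int}K^*$ there is $X\succ0$ such that $X\bullet Z=\ell(\pi(Z))$ for all $Z\in L$.*

**Proof.** Given a representation, we restrict it to the smallest face of $S^n_+$ containing $L\cap S^n_+$. We may thus assume that $L$ contains a positive definite matrix, so that $(L\cap S^n_+)^*=S^n_++L^\perp$. For $\ell\in K^*$ the form $\ell\circ\pi$ is then given on $L$ by some $X_\ell\succeq0$. Together with any preimages $Z_x\in L\cap S^n_+$ of the points $x\in E$, these matrices form a factorization.

Conversely, take a factorization of least order. Let $L$ consist of those $Z\in S^n$ for which some vector $x$ satisfies $X_\ell\bullet Z=\ell(x)$ for all $\ell\in K^*$. This vector is unique, and we call it $\pi(Z)$. We have $\pi(Z_x)=x$ for $x\in E$, and $\pi(L\cap S^n_+)\subseteq K^{**}=K$. Hence this is a representation.

Since no compression is possible, some finite sum $Z^+$ of the $Z_x$ and some finite sum $X^+=\sum_j X_{\ell_j}$ are positive definite. For (i), take $\varepsilon>0$ with $x-\varepsilon\pi(Z^+)\in K$ and add $\varepsilon Z^+$ to a positive semidefinite preimage of this vector. For (ii), take $\varepsilon>0$ with $\ell'=\ell-\varepsilon\sum_j\ell_j\in K^*$ and put $X=X_{\ell'}+\varepsilon X^+$. □

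By a *real curve* we mean a compact connected Riemann surface $\mathcal C$ with an antiholomorphic involution $p\mapsto\bar p$ whose fixed set $\mathcal C(\mathbb R)$ is nonempty. Equivalently, it is a smooth, projective, geometrically irreducible curve over $\mathbb R$ with real points. If the genus is $g$, then $\mathcal C(\mathbb R)$ consists of at most $g+1$ circles. Its complement is either connected or has two components, which are exchanged by the involution. In the latter case $\mathcal C$ is called *dividing*.

For a meromorphic function $u$ we put $u^*(p)=\overline{u(\bar p)}$. The functions with $u^*=u$ are called real and form the field $\mathbb R(\mathcal C)$. Divisors are taken on the Riemann surface, and a divisor $D$ is real if $\overline D=D$. For real $D$ let

$$
\mathcal L(D)=\{f\in\mathbb R(\mathcal C)\mid \operatorname{div}f+D\geqslant0\}\cup\{0\}.
$$

By the Riemann–Roch theorem, $\dim\mathcal L(D)\geqslant\deg D+1-g$, with equality if $\deg D\geqslant2g-1$.

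**Assumption 2.3.** $\mathcal C$ is a real curve of genus $g$. The set $E\subseteq\mathcal C(\mathbb R)$ has $s\geqslant1$ components, each of which is a closed arc with distinct endpoints or a whole circle. $H$ is an effective real divisor of degree $d$ whose support does not meet $E$.

Let $K\subset\mathcal L(H)^*$ be the convex cone generated by the evaluations at the points of $E$. It has a compact base because $1\in\mathcal L(H)$, and nonempty interior because $E$ is infinite. Its dual is

$$
\mathcal P=\{f\in\mathcal L(H)\mid f\geqslant0\text{ on }E\}.
$$

We denote by $\nu$ the least order of a representation of $K$, or equivalently of a factorization of $\mathcal P$ on $E$. Our main result is the following.

**Theorem 2.4.** *Under Assumption 2.3,*

$$
\nu\leqslant d+g+s.
$$

*Moreover,*

(a) *if $E\neq\mathcal C(\mathbb R)$, then $\nu\geqslant d-4g-2s+3$;*

(b) *if $E=\mathcal C(\mathbb R)$, then $d/2-g+1\leqslant\nu\leqslant d/2+4g+1$.*

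If $x=(x_1,\dots,x_N)$ with $x_i\in\mathcal L(H)$, then $\operatorname{conv}x(E)$ is a linear image of the base of $K$. It is therefore a projection of a spectrahedron of order $\nu$. This applies to any irreducible curve of degree $d$ in $\mathbb R^N$, with $\mathcal C$ the normalization of its projective closure and $H$ the divisor at infinity. The lower bounds concern the complete system, in which $1,x_1,\dots,x_N$ span $\mathcal L(H)$.

**Example 1.** Let $\mathcal C$ be the Riemann sphere.

(1) If $E=[-1,1]$ and $H=d\cdot\infty$, then $\mathcal P$ consists of the polynomials of degree at most $d$ that are nonnegative on $[-1,1]$. The theorem gives $\nu=d+1$. Thus the two blocks of the Markov–Lukács representation cannot be replaced by anything of smaller total order.

(2) If $E=\mathbb R\cup\{\infty\}$ and $H$ has multiplicity $d/2$ at $\pm\mathrm i$, we obtain the nonnegative trigonometric polynomials of degree at most $d/2$. Here $\nu=d/2+1$.

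## 3. Upper bounds

We first show that a divisor without real points can be halved, at the cost of a nonnegative weight. Inequalities for meromorphic functions are understood to hold wherever the functions are finite.

**Lemma 3.1.** *Let $F$ be a real divisor on a real curve, with no real point in its support. Then there are a real divisor $D$ and a nonzero real function $w$, nonnegative at the real points, such that $\operatorname{div}w=2D-F$.*

**Proof.** Write $F=B+\overline B$ and choose a real point $p_0$. The complex Jacobian is a divisible group. Hence there are a divisor $B'$ and a meromorphic function $u$ with $\operatorname{div}u=2B'+(\deg B)p_0-B$. Take $w=uu^*$ and $D=B'+\overline{B'}+(\deg B)p_0$. □

Let $v$ be a column vector whose entries form a basis of $\mathcal L(D)$. The entries of $wvv^{\mathrm T}$ lie in $\mathcal L(F)$, so this matrix is finite at every real point. By continuity it is positive semidefinite there. For coefficient vectors $c_j$ we have

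$$
w\sum_j(c_j^{\mathrm T}v)^2=\Big(\sum_jc_jc_j^{\mathrm T}\Big)\bullet\big(wvv^{\mathrm T}\big). \tag{1}
$$

Thus the functions $w\sum_j h_j^2$ with $h_j\in\mathcal L(D)$ have a factorization of order $\dim\mathcal L(D)$ on the real points.

A nonconstant real function $t$ on a real curve $\mathcal Y$ is *real-fibered* if $t^{-1}(\mathbb R\cup\{\infty\})=\mathcal Y(\mathbb R)$. Such a function is unramified at the real points, since at a ramification point the preimage of the real line would consist of several crossing arcs. If $t$ has degree $k$ and $\mathcal Y$ has genus $G$, the ramification divisor $R$ is therefore real, has no real points, and has degree $2G-2+2k$.

We use three known results.

* (Ahlfors [1], with the degree bound of Gabard [5].) A dividing curve of genus $G$ with $c$ real circles has a real-fibered function of degree at most $(G+c+1)/2\leqslant G+1$.
* (See [3].) A real symmetric polynomial matrix $M(z)$ that is positive semidefinite for all $z\in\mathbb R$ equals $N(z)^{\mathrm T}N(z)$ for a real rectangular polynomial matrix $N(z)$.
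* (Witt [20].) A real function on a real curve that is nonnegative at the real points equals $uu^*$ for some meromorphic function $u$.

**Lemma 3.2.** *Let $t$ be a real-fibered function of degree $k$ on $\mathcal Y$, with ramification divisor $R$. Let $F$ be an effective real divisor without real points. Let $w$ and $D$ be any pair satisfying the conclusion of Lemma 3.1 for $F+R$. Then*

$$
\dim\mathcal L(D)=\tfrac12\deg F+k,
$$

*and every $f\in\mathcal L(F)$ that is nonnegative on $\mathcal Y(\mathbb R)$ has the form $f=w\sum_jh_j^2$ with $h_j\in\mathcal L(D)$.*

**Proof.** The vector bundle $t_*\mathcal O(D)$ on the projective line splits over $\mathbb R$ into line bundles [10]. Explicitly, there are a basis $e_1,\dots,e_k$ of $\mathbb R(\mathcal Y)$ over $\mathbb R(t)$ and integers $a_1,\dots,a_k$ with the following properties.

* The $e_i$ are an $\mathbb R[t]$-basis of the real functions $u$ satisfying $\operatorname{div}u+D\geqslant0$ away from the poles of $t$.
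* The $t^{a_i}e_i$ are a basis, over the local ring of $\mathbb R(t)$ at $\infty$, of the real functions satisfying this inequality at the poles of $t$.

Consequently, the functions $t^je_i$ with $0\leqslant j\leqslant a_i$ form a basis of $\mathcal L(D)$. Adding to $D$ a large multiple of the pole divisor of $t$ and applying Riemann–Roch, we find

$$
\sum_{i=1}^k(a_i+1)=\deg D+1-G=\tfrac12\deg F+k. \tag{2}
$$

Let $\operatorname{Tr}$ be the trace from $\mathbb R(\mathcal Y)$ to $\mathbb R(t)$, which sums a function over the fibers of $t$. Let $e'_1,\dots,e'_k$ be the dual basis, so that $\operatorname{Tr}(e_ie'_j)=\delta_{ij}$. By Dedekind's different theorem [19, Sections 3.4–3.5], the trace duals of the two modules above are the corresponding modules for the divisor $R-D$. Thus $\operatorname{div}e'_i\geqslant D-R$ away from the poles of $t$, and $\operatorname{div}(t^{-a_i}e'_i)\geqslant D-R$ at those poles. The same theorem shows that $\operatorname{Tr}u$ is finite at any point above which $\operatorname{div}u\geqslant-R$.

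Define

$$
M_{ij}(t)=\operatorname{Tr}\big((f/w)\,e'_ie'_j\big).
$$

Away from the poles of $t$, the divisor of the function inside the trace is at least

$$
-F-(2D-F-R)+2(D-R)=-R.
$$

Hence $M_{ij}$ is a polynomial. The same computation at the poles of $t$ gives $\deg M_{ij}\leqslant a_i+a_j$.

For all but finitely many real $z$, the functions involved are finite on the fiber $t^{-1}(z)=\{\xi_1,\dots,\xi_k\}$. This fiber consists of distinct real points. Writing $e$ and $e'$ for the columns of basis functions, we obtain

$$
M(z)=\sum_{l=1}^k\frac{f(\xi_l)}{w(\xi_l)}\,e'(\xi_l)e'(\xi_l)^{\mathrm T}\succeq0. \tag{3}
$$

By continuity $M(z)\succeq0$ for all real $z$. Duality of the bases says that $\sum_le(\xi_l)e'(\xi_l)^{\mathrm T}=I$. This is a product of two square matrices, so it implies $e(\xi_j)^{\mathrm T}e'(\xi_l)=\delta_{jl}$. It follows from (3) that

$$
e^{\mathrm T}M(t)e=f/w
$$

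at infinitely many points, and hence identically.

Now factor $M=N^{\mathrm T}N$. From $M_{ii}=\sum_jN_{ji}^2$ we get $\deg N_{ji}\leqslant a_i$. Therefore $h_j=\sum_iN_{ji}(t)e_i$ belongs to $\mathcal L(D)$, and $f=w\sum_jh_j^2$.

Finally, take $f=1$. The matrix (3) is then positive definite for all but finitely many $z$. So $M_{ii}\neq0$ and $a_i\geqslant0$ for every $i$, and (2) is the dimension of $\mathcal L(D)$. □

Lemma 3.2 applies only to the whole real locus of a dividing curve. The next lemma reduces all other cases to this one. Observe that $\mathcal C\setminus E$ is connected unless $\mathcal C$ is dividing and $E=\mathcal C(\mathbb R)$, because a real point outside $E$ joins the two halves of a dividing curve.

**Lemma 3.3.** *Suppose that $\mathcal C\setminus E$ is connected, and that $s'$ of the components of $E$ are arcs. Then there are a dividing curve $\mathcal Y$ and a holomorphic double cover $\rho\colon\mathcal Y\to\mathcal C$ such that*

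(i) *$\rho$ commutes with conjugation, is branched exactly over the endpoints of the arcs, and satisfies $\mathcal Y(\mathbb R)=\rho^{-1}(E)$;*

(ii) *the covering involution $\sigma$ commutes with conjugation and exchanges the two halves of $\mathcal Y$;*

(iii) *$\mathcal Y$ has genus $G=2g+s'-1$ and a real-fibered function of degree at most $g+s$.*

**Proof.** Take two copies $\Omega_+$ and $\Omega_-$ of $\mathcal C\setminus E$ and glue them crosswise along $E$. To describe the charts, use a local coordinate $z$ on $\mathcal C$ in which conjugation is $z\mapsto\bar z$. At an interior point of $E$, the upper half-disc of each copy is joined to the lower half-disc of the other. At an endpoint, where $E$ is given by $z\geqslant0$, the chart is $\zeta=\sqrt z$, and $\Omega_\pm$ corresponds to $\pm\operatorname{Im}\zeta>0$. The result is a compact connected Riemann surface $\mathcal Y$ with a double cover $\rho$, branched as stated.

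Map the point $p$ of $\Omega_\pm$ to the point $\bar p$ of $\Omega_\mp$. In the charts just described this map is $z\mapsto\bar z$ or $\zeta\mapsto\bar\zeta$. It therefore extends to an antiholomorphic involution of $\mathcal Y$ with fixed set $\rho^{-1}(E)$. The complement of this set is $\Omega_+\cup\Omega_-$. This shows that $\mathcal Y$ is dividing and proves (i) and (ii).

The Riemann–Hurwitz formula gives $2G-2=2(2g-2)+2s'$. There is one real circle above each arc of $E$, and at most two above each circle. Hence $c\leqslant2s-s'$, and Gabard's bound is at most $g+s$. □

**Proof of the upper bounds in Theorem 2.4.** We distinguish three cases. The first two prove the general bound, and the last two prove the upper bound in (b).

*Case 1: $\mathcal C\setminus E$ is connected.* Take $\rho$ from Lemma 3.3. The divisor $F=\rho^*H$ has degree $2d$ and no real points. For $f\in\mathcal P$, the function $f\circ\rho$ lies in $\mathcal L(F)$ and is nonnegative on $\mathcal Y(\mathbb R)$. Every point of $E$ has a real preimage. So Lemma 3.2 and (1) give $\nu\leqslant d+g+s$.

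*Case 2: $E=\mathcal C(\mathbb R)$ and $\mathcal C$ is dividing.* Applying Lemma 3.2 to $\mathcal C$ itself, we get $\nu\leqslant d/2+(g+s+1)/2$. Since $1\leqslant s\leqslant g+1$, this is at most $d+g+s$ and at most $d/2+g+1$.

*Case 3: $E=\mathcal C(\mathbb R)$ and $\mathcal C$ is not dividing.* The cover of Lemma 3.3 is now unramified and $G=2g-1$. We identify functions on $\mathcal C$ with their pullbacks. Choose a real-fibered function $t_0$ on $\mathcal Y$ of degree at most $2g$, with its sign chosen so that $\pm\operatorname{Im}t_0>0$ on $\Omega_\pm$. Then

$$
t=t_0-t_0\circ\sigma
$$

has the same sign property. It is therefore real-fibered, has degree $k\leqslant4g$, and satisfies $t\circ\sigma=-t$.

The divisors $\operatorname{div}t$ and $R$ are invariant under $\sigma$. Hence $\operatorname{div}t=\rho^*T$ and $R=\rho^*R_0$ for real divisors $T$ and $R_0$ on $\mathcal C$. The divisor $R_0$ has no real points and has degree $2g-2+k$. The function $q=t^2$ belongs to $\mathbb R(\mathcal C)$, is nonnegative on $E$, and has divisor $2T$.

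Apply Lemma 3.1 on $\mathcal C$ to $H+R_0$. This gives $w$ and $D$ with $\deg D=d/2+g-1+k/2$. Splitting functions into even and odd parts under $\sigma$ shows that

$$
\mathcal L(\rho^*D)=\mathcal L(D)\oplus t\,\mathcal L(D+T).
$$

We apply Lemma 3.2 with $w$ and $\rho^*D$, and average the result over $\sigma$. Every $f\in\mathcal P$ then takes the form

$$
f=w\sum_j\big(h_j^2+q\,\tilde h_j^2\big),\qquad h_j\in\mathcal L(D),\quad\tilde h_j\in\mathcal L(D+T). \tag{4}
$$

It remains to absorb $q$ into the squares. By Witt's theorem $q=uu^*$. The divisor $\operatorname{div}u-T$ changes sign under conjugation, so it equals $B_0-\overline{B_0}$ for some $B_0$. Fix a real point $p_0$. By Riemann–Roch there is a meromorphic function $\theta$ such that

$$
B=B_0+(g-\deg B_0)p_0+\operatorname{div}\theta
$$

is effective of degree $g$. After replacing $u$ by $u\theta/\theta^*$ we have $\operatorname{div}u=T+B-\overline B$. Also,

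$$
\dim\mathcal L(D+B+\overline B)=d/2+2g+k/2\leqslant d/2+4g.
$$

Now delete all real points from $B$. This leaves $B-\overline B$ unchanged and does not increase the dimension.

The real functions $\alpha=(u+u^*)/2$ and $\beta=(u-u^*)/(2\mathrm i)$ lie in $\mathcal L(B+\overline B-T)$, and $q=\alpha^2+\beta^2$. So (4) writes $f/w$ as a sum of squares of the functions $h_j$, $\alpha\tilde h_j$ and $\beta\tilde h_j$, all of which lie in $\mathcal L(D+B+\overline B)$. Since $B$ has no real points, (1) applies to this space and gives $\nu\leqslant d/2+4g$. □

**Example 2.** In part (1) of Example 1, $\mathcal Y$ is the conic $x^2+y^2=1$. We may take $t=y/(1+x)$ and $w=(1+t^2)^{-d}$. Lemma 3.2 then says that $(1+t^2)^df\big((1-t^2)/(1+t^2)\big)$ is a sum of squares of polynomials of degree at most $d$. In higher genus the matrix $M(t)$ takes the place of this scalar polynomial.

## 4. Lower bounds

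Suppose that a set $\mathcal Q\subseteq\mathcal P$ has a factorization of order $n$. For $p\in E$ let

$$
\mathcal Z_p=\{Z\in S^n_+\mid X_f\bullet Z=f(p)\text{ for all }f\in\mathcal Q\}.
$$

This set is nonempty and convex. If $Z\in\mathcal Z_p$ and $f(p)=0$, then complementarity gives $X_fZ=0$. Compression to the kernel of $Z$ yields the following.

**Property 4.1.** *If $\mathcal Z_p$ contains a matrix of rank $r$, then $\{f\in\mathcal Q\mid f(p)=0\}$ has a factorization of order $n-r$.*

The factor of two between the cases of Theorem 2.4 comes from the next lemma.

**Lemma 4.2.** *Suppose that $f_1,f_2\in\mathcal Q$ take finite nonzero values of opposite signs at some point of $\mathcal C(\mathbb R)$. Then $\mathcal Z_p$ contains a matrix of rank at least two for some $p\in E$.*

**Proof.** Assume the contrary, and choose an open arc $I\subset E$ on which $f_1>0$. A convex set of positive semidefinite matrices of rank at most one lies on a ray. For $p\in I$, the equation $X_{f_1}\bullet Z=f_1(p)$ picks out one point of this ray. Hence $\mathcal Z_p$ consists of a single matrix $Z(p)$, of rank one.

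The pairs $(X_f,f)$ span a finite-dimensional space, so finitely many of the equations define $\mathcal Z_p$ for all $p$. Thus $Z(p)$ is a semialgebraic function of $p$. After shrinking $I$, its entries are real analytic on $I$ and algebraic over $\mathbb R(\mathcal C)$. They generate a finite extension of $\mathbb R(\mathcal C)$ inside the field of real meromorphic functions on $I$.

This extension is the function field of a real curve $\mathcal W$. It comes with a map $\eta\colon\mathcal W\to\mathcal C$ that has a section $I\to\mathcal W(\mathbb R)$. We now regard $Z$ as a matrix of real meromorphic functions on $\mathcal W$. Its $2\times2$ minors vanish, and

$$
X_f\bullet Z=f\circ\eta,\qquad f\in\mathcal Q. \tag{5}
$$

Call $p\in\mathcal C(\mathbb R)$ general if $\eta$ is unramified above $p$, and $Z$ is finite and injective on $\eta^{-1}(p)$. All but finitely many points are general, because the entries of $Z$ generate the extension. At a real point $\xi$ above a general point, $Z(\xi)$ is real symmetric of rank at most one. Hence $Z(\xi)\succeq0$ or $Z(\xi)\preceq0$.

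Let $p\in I$ be general and let $\xi$ be a real point above it. Since $f_1(p)>0$, (5) forces $Z(\xi)\succeq0$. So $Z(\xi)$ is the unique element of $\mathcal Z_p$. By injectivity and the existence of the section, exactly one real point lies above $p$. The other points of the fiber come in conjugate pairs, and so the degree of $\eta$ is odd.

It follows that every general point $p'\in\mathcal C(\mathbb R)$ has a real preimage $\xi$. As $Z(\xi)$ is semidefinite, (5) gives $f_1(p')f_2(p')\geqslant0$. But $f_1f_2<0$ on an open arc, which is a contradiction. □

**Proof of the lower bounds in Theorem 2.4.** (a) Let $E\neq\mathcal C(\mathbb R)$ and take $\mathcal Y$, $\rho$ and $G$ from Lemma 3.3. Since $G\leqslant2g+s-1$, it suffices to prove

$$
\nu\geqslant d+1-2G. \tag{6}
$$

We may assume that $d\geqslant2G$. Lemma 3.1, applied on $\mathcal Y$, gives $\operatorname{div}w=2D-\rho^*H$ with $\deg D=d$. For $h\in\mathcal L(D)$ define $f_h\in\mathcal L(H)$ by

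$$
f_h\circ\rho=wh^2+(wh^2)\circ\sigma.
$$

Both terms are finite and nonnegative on $\mathcal Y(\mathbb R)$. Hence $f_h\in\mathcal P$, and $f_h\neq0$ if $h\neq0$. Moreover, $f_h(p)=0$ if $p\in E$ and $h\in\mathcal L(D-\rho^*p)$.

Fix a point $a\in\mathcal C(\mathbb R)\setminus E$ outside the support of $H$ and outside the image of the support of $D$. Its preimages are two conjugate points $\xi\neq\bar\xi$, at which $w$ is finite and nonzero. We have

$$
f_h(a)=2\operatorname{Re}\big(w(\xi)h(\xi)^2\big). \tag{7}
$$

Suppose that $p_1,\dots,p_j\in E$ have been chosen so that

$$
\mathcal Q_j=\{f\in\mathcal P\mid f(p_1)=\dots=f(p_j)=0\}
$$

has a factorization of order at most $\nu-2j$. This holds for $j=0$. Put $D_j=D-\rho^*(p_1+\dots+p_j)$, so that $f_h\in\mathcal Q_j$ for all $h\in\mathcal L(D_j)$.

If $d-2j\geqslant2G+1$, Riemann–Roch shows that $\mathcal L(D_j-\xi-\bar\xi)$ has codimension two in $\mathcal L(D_j)$. The real linear map $h\mapsto h(\xi)$ then takes $\mathcal L(D_j)$ onto $\mathbb C$. By (7), $\mathcal Q_j$ contains functions of both signs at $a$. Lemma 4.2 and Property 4.1 now provide a point $p_{j+1}$ for which the order drops by at least two more.

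We can perform $J=\lfloor(d+1-2G)/2\rfloor$ such steps, so $\nu\geqslant2J$. This is (6) when $d$ is odd. When $d$ is even, $\deg D_J=2G$ and $\mathcal L(D_J)\neq\{0\}$. Then $\mathcal Q_J$ contains a nonzero function, and $\nu\geqslant2J+1$, which is again (6).

(b) Let $E=\mathcal C(\mathbb R)$ and apply Lemma 3.1 to $H$, so that $\deg D=d/2$. Define $\mathcal Q_j$ as before. If $j\leqslant d/2-g$, there is a nonzero $h\in\mathcal L(D-p_1-\dots-p_j)$, and $wh^2\in\mathcal Q_j$. Choose $p_{j+1}$ where $wh^2>0$. Every matrix in $\mathcal Z_{p_{j+1}}$ is nonzero, so Property 4.1 lowers the order by at least one. Hence $\nu\geqslant d/2-g+1$. □

## 5. Parametric objective function

We first restate Theorem 2.4 for a problem with several parameters.

**Corollary 5.1.** *Under Assumption 2.3, consider the SDP problems that have a fixed nonempty bounded feasible set, an objective matrix $C(f)$ depending linearly on $f\in\mathcal L(H)$, and optimal value $\min_{p\in E}f(p)$ for every $f$. The least order of such a problem is $\nu$.*

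**Proof.** Take the representation of $K$ given by Lemma 2.2, and minimize $\pi(X)(f)$ over all $X\in L\cap S^\nu_+$ with $\pi(X)(1)=1$. This problem has the required value. Its feasible set is bounded by property (ii), since $1\in\operatorname{int}\mathcal P$.

Conversely, consider such a problem of order $n$. The map $X\mapsto(f\mapsto C(f)\bullet X)$ sends its feasible set to a compact convex set with the same support function as the base of $K$. So the two sets coincide, and in particular $X=0$ is not feasible. Let $L$ consist of the matrices $X$ for which $(A_i\bullet X)_i=\lambda b$ for some $\lambda\in\mathbb R$. A nonzero $X\in L\cap S^n_+$ has $\lambda>0$. Otherwise, adding $|\lambda|$ times a feasible point would give a nonzero recession direction. Thus $L\cap S^n_+$ is the cone over the feasible set, and it gives a representation of $K$ of order $n$. □

We now return to a scalar parameter. If $(\mathrm P_\gamma)$ is feasible, its optimal value $\phi\colon\mathbb R\to\mathbb R\cup\{-\infty\}$ is an infimum of affine functions. It is therefore concave and upper semicontinuous. It is also semialgebraic, so it satisfies a polynomial equation on the interval $\Gamma$ where it is finite. The next theorem is the converse, with a bound on the order. We leave out the functions that are affine on $\Gamma$, which come from linear programs. The interval $\Gamma$ need not be closed or bounded.

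**Theorem 5.2.** *Let $\phi\colon\mathbb R\to\mathbb R\cup\{-\infty\}$ be concave, upper semicontinuous, and not affine on $\Gamma=\{\gamma\mid\phi(\gamma)>-\infty\}$. Suppose that $\Phi(\gamma,\phi(\gamma))=0$ on $\Gamma$ for a nonzero real polynomial $\Phi$ of degree $d$. Then there is a pair $(\mathrm P_\gamma)$–$(\mathrm D_\gamma)$ of order*

$$
n\leqslant\frac{d(d+1)}2+1
$$

*whose optimal values both equal $\phi(\gamma)$ for all $\gamma\in\mathbb R$. Both problems are strictly feasible for $\gamma\in\operatorname{int}\Gamma$.*

*If $\phi$ is analytic on $\operatorname{int}\Gamma$ and $\Phi$ is irreducible of geometric genus $g$, one can take $n\leqslant d+g+1$.*

**Proof.** We begin by making the graph of $\phi$ bounded. Choose $\beta$ strictly between two slopes of $\phi$. By concavity, for large $\alpha$ there is $\varepsilon>0$ such that

$$
\alpha+\beta\gamma-\phi(\gamma)\geqslant\varepsilon(1+|\gamma|),\qquad\gamma\in\Gamma.
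$$

It follows that $|\phi(\gamma)|$ is also bounded by a constant multiple of the left-hand side. Put $\ell_0(x)=\alpha x_0+\beta x_1-x_2$, and scale the vectors $(1,\gamma,\phi(\gamma))$ so that $\ell_0=1$. The scaled vectors have a compact closure $\mathcal A$.

In this proof, let $K\subset\mathbb R^3$ be the convex cone generated by $\mathcal A$. It is closed and pointed, it has nonempty interior, and $\ell_0\in\operatorname{int}K^*$. Every affine majorant $\alpha'+\beta'\gamma$ of $\phi$ gives an element $\alpha'x_0+\beta'x_1-x_2$ of $K^*$. Since $\phi$ is the infimum of its affine majorants,

$$
\phi(\gamma)=\sup\{\tau\mid(1,\gamma,\tau)\in K\},\qquad\gamma\in\mathbb R. \tag{8}
$$

Next we bound the order of $K$. Keep one copy of each irreducible factor of $\Phi$ that vanishes at infinitely many points of the graph. As $\phi$ is continuous on $\Gamma$, the product of these factors still vanishes on the graph. We may assume that it is $\Phi$, because the asserted bound increases with $d$. Each factor has infinitely many real zeros and is therefore irreducible over $\mathbb C$.

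Let $\mathcal C_1,\dots,\mathcal C_r$ be the normalizations of the components of the projective curve $\Phi=0$, with degrees $d_j$ and genera $g_j$. Let $\delta$ be the number of singular points of this curve. Each singular point contributes at least one to the genus formula for a reduced plane curve, so

$$
\sum_{j=1}^rg_j+\delta\leqslant\frac{(d-1)(d-2)}2+r-1. \tag{9}
$$

The singular points cut the graph over $\operatorname{int}\Gamma$ into at most $\delta+1$ pieces. Each piece lifts to an open arc of some $\mathcal C_j(\mathbb R)$. Let $E_j$ be the union of the closures of the arcs on $\mathcal C_j$, and let $s_j$ be its number of components. Then $\sum_js_j\leqslant\delta+1$, and the images of the $E_j$ in the chart $\ell_0=1$ have union $\mathcal A$.

The line $\ell_0=0$ cuts out on $\mathcal C_j$ an effective real divisor $H_j$ of degree $d_j$ that avoids $E_j$. For $\ell\in K^*$, the function $\ell/\ell_0$ lies in $\mathcal L(H_j)$ and is nonnegative on $E_j$. We combine the $r$ factorizations given by Theorem 2.4 as diagonal blocks. The matrix $X_\ell$ uses all the blocks. The matrix $Z_x$ is nonzero only in one block $j$ for which $E_j$ contains a preimage of $x$. This is a factorization of $K^*$ on $\mathcal A$. By (9) and $r\leqslant d$, its order is at most

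$$
\sum_{j=1}^r(d_j+g_j+s_j)\leqslant d+\frac{(d-1)(d-2)}2+r\leqslant\frac{d(d+1)}2+1.
$$

In the analytic irreducible case the whole graph over $\operatorname{int}\Gamma$ lifts to a single arc, and the order is at most $d+g+1$.

Finally, take the representation $K=\pi(L\cap S^n_+)$ of Lemma 2.2. The map $\pi=(\pi_0,\pi_1,\pi_2)$ is onto $\mathbb R^3$. Choose $C,\overline C\in L$ with $\pi(C)=(1,0,0)$ and $\pi(\overline C)=(0,1,0)$. Let $A_1,\dots,A_m$ be a basis of the subspace of $L$ on which $\pi_0=\pi_1=0$, and put $b_i=-\pi_2(A_i)$. Then

$$
\pi\Big(C+\gamma\overline C-\sum_{i=1}^my_iA_i\Big)=(1,\gamma,b^{\mathrm T}y),
$$

and every $Z\in L$ with $\pi_0(Z)=1$ and $\pi_1(Z)=\gamma$ arises in this way. By (8), the optimal value of $(\mathrm D_\gamma)$ is $\phi(\gamma)$.

Property (ii), applied to $\ell_0$, gives $X\succ0$ with $A_i\bullet X=\ell_0(\pi(A_i))=b_i$. Thus $(\mathrm P_\gamma)$ is strictly feasible. By strong duality it also has value $\phi(\gamma)$, including when this value is $-\infty$. The section $x_0=1$ of $K$ is a two-dimensional convex set that projects onto $\Gamma$. Hence for $\gamma\in\operatorname{int}\Gamma$ some point $(1,\gamma,\tau)$ lies in $\operatorname{int}K$, and property (i) shows that $(\mathrm D_\gamma)$ is strictly feasible. □

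**Remark.** The order in Theorem 5.2 must grow at least like $\sqrt d$. This follows from a parameter count of the kind used for polytopes in [11]. For $d\geqslant2$, consider the irreducible polynomials $\Phi(\gamma,\tau)$ of degree $d$ that are close to $\tau+\gamma^2$ and in which $\tau$ has coefficient one. They form a semialgebraic family of dimension $d(d+3)/2$, and they define distinct concave branches over $[-1,1]$. After redundant constraints are removed, a problem of order $n$ has at most $N(N+3)$ data entries, where $N=n(n+1)/2$. The map from data to $\Phi$ is semialgebraic where it is defined. Realizing all these branches therefore requires $N(N+3)\geqslant d(d+3)/2$, and so $n(n+1)\geqslant d$.

## 6. Conclusions

The semidefinite order needed for $s$ arcs of a real curve is at most the sum of the degree, the genus and $s$, whatever the coefficients of the curve. For complete linear systems the leading term in the degree is exactly $d/2$ or $d$, according to whether or not the whole real locus is used. For a scalar parameter, every nonaffine, upper semicontinuous concave algebraic function is an optimal value function at an order at most quadratic in its degree.

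Two questions remain open. We have not determined the best additive terms in Theorem 2.4. Also, a plane curve of large degree may have genus of order $d^2$, and our lower bounds for complete systems then say nothing. The worst-case order in Theorem 5.2 is located here only between constant multiples of $\sqrt d$ and $d^2$.
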